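# Self-Auditing Online Vertical Federated Learning and the Minimax Price of Imperfect Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors on an industrial line observe different features of the same product and can train a joint model online by uploading feature embeddings. When the uplink is noisy, the existing guarantee for a denoiser of accuracy $\beta$ is a regret of $O(\sqrt T+\beta T)$, which is linear in the horizon $T$. We show that the correct price of the denoising error is $(\beta T)^{2/3}$. The proposed Self-Auditing VFL (SA-VFL) algorithm attains this price, up to a logarithmic factor, without clean data or additional transmissions. Our main result is a matching converse. For affine feature models, every smooth convex Lipschitz loss, every regular additive noise law, every fixed number of sensors and every budget of clean bits, one bias–variance functional gives the dimension-free minimax regret within a factor $O(\log^{2/3}T)$. For Gaussian noise without clean data, the regret exponent is $(2\rho-2)/(3\rho-2)$, where $\rho\in[2,\infty]$ measures the growth of the derivatives of the loss. Every exponent between $1/2$ and $2/3$ occurs. Logistic and Huber regression have exponent $2/3$, whatever denoiser and local iterations are used.

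**Index Terms:** Vertical Federated Learning, Online Learning, Denoising, Minimax Regret, Information Complexity.

## I. Introduction

In vertical federated learning (VFL), each sensor holds some of the features of every sample. It maps them to an embedding, and a server combines the embeddings. In the Industrial Internet of Things the samples arrive as a stream and the embeddings cross a noisy wireless link. The gradient that a sensor needs depends on the embeddings of the other sensors, so noise on the link biases every update.

Wang et al. [1] proposed DAO-VFL for this setting. It trains a denoising autoencoder on clean embeddings from an initial period and then runs several local iterations per round. If the denoised gradients have error at most $\beta$, its regret bound is $O(\sqrt T+\beta T)$. This leaves three questions. Is the linear term necessary? Can a better denoiser, or more local computation, restore the noiseless rate $\sqrt T$? How much are the expensive clean transmissions worth?

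We answer these questions for affine feature models. The starting point is that a sensor's model has two roles: it incurs the loss, and it determines the transmitted signal. A sensor can therefore send information by deliberately using a worse model. The minimax regret is set by the exchange rate between this information and regret. Our contributions are as follows.

1. We propose SA-VFL, which turns any denoiser of accuracy $\beta$ into an algorithm with regret $\tilde O(\sqrt T+(\beta T)^{2/3})$. With no denoiser and no clean data, its regret is $\tilde O(T^{2/3})$ (Theorem 1).
2. We prove that SA-VFL with the best denoiser is minimax optimal up to $O(\log^{2/3}T)$, separately for each loss, noise law and clean budget (Theorem 2). The converse allows unlimited memory, local computation and downlink feedback.
3. For Gaussian noise we compute the regret exponent of every loss in our class (Theorem 3).
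4. For the logistic and Huber losses under Gaussian noise, we show that $T^{2/3}$ clean bits do not improve the exponent, and that regret $T^{1/2+o(1)}$ requires $T^{1-o(1)}$ clean bits (Corollary 1).

Section II discusses earlier work and Section III defines the model. Section IV describes SA-VFL. Section V states the regret bounds, and Section VI evaluates them for specific losses and channels. Section VII concludes. All proofs are in the Appendix.

## II. Related Work

### A. Online and Communication-Limited VFL

Online VFL was studied with quantized embeddings in [2] and with noisy embeddings in [1]. Both papers give upper bounds for particular algorithms. Error feedback [3] corrects compression errors by changing what a sensor transmits. Recent minimax results treat batch linear regression on vertically split data under communication [4] or privacy [5] constraints, with freely designed messages. In our setting, as in [1], the transmitted signal is the embedding of the model on which regret is measured.

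### B. Learning from Noisy Data

Cesa-Bianchi, Shalev-Shwartz and Shamir [6] obtain $O(\sqrt T)$ regret for analytic losses from several noisy copies of each example. They also show that one copy with unknown noise is insufficient in general. Their learner has no cooperating party that holds the clean value. Stefanski [7] related unbiased estimation under Gaussian noise to entire functions. We use polynomial approximation with Hermite estimators, as in [8]. Our Lemma 1 is a version of the duality between bias–variance tradeoffs and two-point lower bounds [9], [10].

### C. Signaling and Costly Feedback

Communication through actions goes back to Witsenhausen [11] and is used in multi-player bandits [12]. Buying exact feedback in random rounds is the idea of label-efficient prediction [13], and our gradient estimate is an augmented inverse-probability estimate [14]. Lattimore [15] showed that a continuum of regret exponents occurs in abstract partial monitoring games with infinitely many outcomes.

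Our converse uses the symmetric strong data processing inequality of Liu, Cuff and Verdú [16], as applied to correlation estimation by Hadar, Liu, Polyanskiy and Shayevitz [17]. The new step is to bound the internal information cost [18] of an arbitrary VFL protocol by its excess loss, plus a term controlled by the dual of the denoising problem.

## III. System Model

There are $K\ge2$ sensors and a server. In round $t=1,\dots,T$, sensor $k$ observes $x_{t,k}\in\mathbb R^{d_k}$ with $\|x_{t,k}\|\le1$. Its embedding is

$$h_{t,k}=b_{t,k}+\langle\theta_{t,k},x_{t,k}\rangle,\qquad (b_{t,k},\theta_{t,k})\in\mathcal W_k=\{(b,\theta):|b|+\|\theta\|\le1\}.$$

Thus $\mathcal W_k$ consists of the affine feature models of peak amplitude at most one. The label is a pair $(a_t,y_t)\in\mathbb R\times\{\pm1\}$, and the joint model $\Theta^t$ incurs the loss

$$F_t(\Theta^t)=\varphi\Big(a_t+y_t\sum_{k=1}^Kh_{t,k}\Big).$$

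Classification corresponds to $a_t=0$. Regression corresponds to $y_t=1$ with target $-a_t$. The stream is arbitrary and is fixed in advance.

A *protocol* proceeds as follows in each round.

1. Each sensor fixes its model as an arbitrary randomized function of its own past features and all past broadcasts.
2. The features arrive, and the server receives $\tilde h_{t,k}=h_{t,k}+\xi_{t,k}$ for each $k$.
3. The label and the noisy embeddings are broadcast. As in [1], the downlink is noiseless.
4. The server may repeatedly request one bit from a sensor over a clean line and broadcast the answer.

On every stream, the expected total number of clean bits must be at most $M$. The case $M=0$ means that there is no clean data. A denoising learning period of $T_{dl}$ rounds with fixed-precision clean embeddings, as in [1], corresponds to $M=O(T_{dl})$.

The regret is

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^TF_t(\Theta^t)-\min_\Theta\sum_{t=1}^TF_t(\Theta).$$

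The *minimax regret* $\mathrm{Reg}_T^*(M)$ is the worst-case regret of the best protocol, maximized over the feature dimensions. Any denoiser and any rule for choosing local iterations can be part of a protocol.

## IV. Self-Auditing Online Vertical Federated Learning

Let $g_t=\varphi'(a_t+y_t\sum_kh_{t,k})$. The gradient for sensor $k$ is $g_ty_t(1,x_{t,k})$, so the sensor only needs to estimate $g_t$. SA-VFL alternates between learning rounds and occasional audits.

*1) Gradient Denoising:* In a learning round, sensor $k$ computes an estimate $\hat g_{t,k}$ of $g_t$ from its own embedding and the broadcast. The estimate may be biased.

*2) Embedding Auditing:* With probability $p$, the server announces an audit of this round. Each sensor rounds its embedding toward zero to a multiple of $T^{-2}$, which gives a vector $\bar h_t$. For the next $\ell=O(\log^2T)$ rounds, each sensor uses the models $(b,\theta)=(\pm1,0)$ to spell out the bits of its entry, repeating each bit $O(\log T)$ times. The server decodes by a majority of signs. These rounds count in the regret and are not used for learning. Alternatively, the bits can be sent over the clean line.

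*3) Feature Model Updating:* After an audit, sensor $k$ computes a correction $c_{t,k}$ for the error of its denoiser and gives it weight $1/p$.

**Algorithm 1: SA-VFL**

> Initialize all models at zero. In each learning round $t$:
>
> 1. The sensors upload their embeddings and compute $\hat g_{t,k}$.
> 2. The server draws and broadcasts $A_t\sim\mathrm{Bernoulli}(p)$.
> 3. If $A_t=1$, run an audit and evaluate $c_{t,k}$ at the decoded vector.
> 4. Each sensor sets $G_{t,k}=(\hat g_{t,k}+A_tc_{t,k}/p)\,y_t(1,x_{t,k})$.
> 5. Its model for the next learning round is the projection of $(b_{t,k},\theta_{t,k})-\eta G_{t,k}$ onto $\mathcal W_k$.

**Remark 1.** When $M=0$, SA-VFL transmits exactly one embedding per sensor per round. An audit discloses one earlier embedding per sensor and no raw feature vector.

## V. Regret Analysis

**Assumption 1.** The function $\varphi$ is convex and not affine. Its derivative is $1$-Lipschitz and satisfies $|\varphi'|\le1$.

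**Assumption 2.** The noises are independent. The noise of sensor $k$ has a symmetric density $\nu_k$, and $\mathrm{KL}(\nu_k(\cdot-s)\,\|\,\nu_k)\le\kappa s^2$ for all $s\in\mathbb R$.

Assumption 1 is a normalized form of the convexity, Lipschitz and smoothness conditions of [1]. Assumption 2 covers Gaussian and Laplace noise, and the noise laws may differ between sensors. Throughout, $T\ge2$, and $c,C$ denote positive constants that depend only on $K$, $\varphi$ and the noise laws.

The first theorem also uses a condition on the denoiser.

**Assumption 3.** There are $V\ge0$ and $\beta\in[0,1]$ such that $|c_{t,k}(\cdot)|\le\beta$ on $[-1,1]^K$ and, conditionally on the past,

$$\mathbb E\,\hat g_{t,k}^2\le V^2,\qquad \big|\mathbb E[\hat g_{t,k}+c_{t,k}(\bar h_t)]-g_t\big|\le C/T.$$

Suppose that a black-box denoiser satisfies $|\hat g_{t,k}-g_t|\le\beta$, as in Assumption 5 of [1]. Let $c_{t,k}(h)$ be $\varphi'(a_t+y_t\sum_jh_j)-\hat g_{t,k}$, clipped to $[-\beta,\beta]$. Then Assumption 3 holds with $V=2$. The trivial estimate $\hat g_{t,k}=0$ is the case $\beta=1$.

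Define the price of a bias $\beta$ by

$$\mathcal P(\beta)=\min\big\{(\beta T)^{2/3},\ \beta T/\sqrt M\big\},$$

where the second entry is omitted if $M=0$.

**Theorem 1.** *Under Assumptions 1–3, SA-VFL with suitable $p$ and $\eta$ satisfies*

$$\mathrm{Reg}_T\le C\big[(1+V)\sqrt T+\mathcal P(\beta)\log^{2/3}T\big].$$

*Proof.* See Appendix A.

We next optimize over denoisers. Fix a sensor $k$ and an offset $a\in\mathbb R$, and let $\xi\in\mathbb R^{K-1}$ be the noise of the other sensors. For measurable $\psi:\mathbb R^{K-1}\to\mathbb R$, put

$$V(\psi)=\sup_h\big(\mathbb E\,\psi(h+\xi)^2\big)^{1/2},\qquad \beta(\psi)=\sup_h\Big|\mathbb E\,\psi(h+\xi)-\varphi'\Big(a+\sum_jh_j\Big)\Big|.$$

The suprema are over $h\in[-1,1]^{K-1}$, and we consider only $\psi$ with $V(\psi)<\infty$. Define

$$\Psi_T(k,a)=\inf_\psi\Big\{(1+V(\psi))\sqrt T+\mathcal P(\beta(\psi))\Big\},\qquad \Psi_T=\max_k\sup_a\Psi_T(k,a).\tag{1}$$

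Taking $\psi=0$ shows that $\sqrt T\le\Psi_T\le\sqrt T+T^{2/3}$.

**Theorem 2 (Main result).** *Under Assumptions 1 and 2, for all $T\ge2$ and $M\ge0$,*

$$c\,\Psi_T\ \le\ \mathrm{Reg}_T^*(M)\ \le\ C\,\Psi_T\log^{2/3}T.$$

*Proof.* See Appendices B–D.

Theorem 2 has three consequences. First, the minimax regret is always sublinear. Second, the interactive $T$-round problem reduces to (1), an estimation problem with a single observation. Third, a memoryless denoiser with one local iteration and random audits is optimal up to the logarithmic factor. No adaptive denoiser, local iteration schedule or signaling code can do substantially better in the worst case.

**Remark 2.** For $K=2$, the proof of the lower bound uses only $|b_{t,k}|\le1$ and $\|\theta_{t,k}\|\le1$. It therefore remains valid when the sensors have spare amplitude for signaling.

## VI. Regret Exponents for Specific Losses and Channels

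### A. Gaussian Noise

Let $\rho(\varphi)$ be the infimum of all $q\ge2$ for which $\varphi$ is infinitely differentiable and, for some $L$,

$$\sup_{z\in\mathbb R}|\varphi^{(n+1)}(z)|\le L^{n+1}(n!)^{1-1/q}\qquad\text{for all }n\ge0.\tag{2}$$

If there is no such $q$, put $\rho(\varphi)=\infty$. Condition (2) implies that $\varphi$ extends to an entire function of order at most $q$.

**Theorem 3.** *Let $\varphi$ satisfy Assumption 1, and let every noise law be Gaussian with positive variance. With $\rho=\rho(\varphi)$,*

$$\limsup_{T\to\infty}\frac{\log\mathrm{Reg}_T^*(0)}{\log T}=\frac{2\rho-2}{3\rho-2},$$

*where the right side is $2/3$ for $\rho=\infty$. Every value in $[1/2,2/3]$ is attained by some loss.*

*Proof.* See Appendix E.

### B. The Value of Clean Data

The logistic loss is $\varphi(z)=\log(1+e^{-z})$. The Huber loss has $\varphi'(z)=\max\{-1,\min\{1,z\}\}$.

**Corollary 1.** *For either loss under Gaussian noise, uniformly in $M\ge0$,*

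$$\mathrm{Reg}_T^*(M)=T^{\pm o(1)}\Big(\sqrt T+\min\big\{T^{2/3},\ T/\sqrt M\big\}\Big).$$

*For the Huber loss, the factor $T^{\pm o(1)}$ is polylogarithmic. For the logistic loss, the lower bound holds for ordinary classification streams, with all $a_t=0$.*

Thus a short clean learning period cannot restore the noiseless rate, even if the noise law is known exactly.

### C. Laplace Noise

**Corollary 2.** *Let $K=2$, $M=0$ and $\nu_k(s)=e^{-|s|}/2$. The minimax regret is $\Theta(\sqrt T)$ for the logistic loss and $\tilde\Theta(T^{4/7})$ for the Huber loss.*

Both corollaries are proved in Appendix F. For two sensors without clean data, the exponents are as follows.

| Loss | Gaussian noise | Laplace noise |
|---|---|---|
| Logistic | $2/3$ | $1/2$ |
| Huber | $2/3$ | $4/7$ |

## VII. Conclusion

A denoising error $\beta$ costs $(\beta T)^{2/3}$ in online VFL. Optimizing this cost against the variance of the denoiser gives the minimax regret up to $O(\log^{2/3}T)$.

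The results concern affine feature models with scalar embeddings, and the rates are dimension-free. For example, the logistic lower bound with $M=0$ uses $T^{1/3+o(1)}$ features. We do not determine the rates in fixed dimension or for deep feature models, and the logarithmic gap remains open.

## Appendix

All logarithms are natural.

### A. Proof of Theorem 1

By Assumption 2, all translates of $\nu_k$ are mutually absolutely continuous, so $\nu_k>0$ almost everywhere. For $b=\pm1$, the sign of $b+\xi_{t,k}$ therefore equals $b$ with probability $(1+\Pr(|\xi_{t,k}|<1))/2>1/2$. By Hoeffding's inequality, an audit of length $\ell=\lceil C\log^2T\rceil$ recovers $\bar h_t$ with probability at least $1-1/T$. Decoded values are clipped to $[-1,1]$. For the analysis, an audit may continue beyond round $T$.

Whether $t$ is a learning round is determined by the past. Given the past, Assumption 3 and the decoding bound yield

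$$\big|\mathbb E[\hat g_{t,k}+A_tc_{t,k}/p]-g_t\big|\le C/T,\qquad \mathbb E\|G_{t,k}\|^2\le H^2:=4(1+V^2+\beta^2/p).$$

Fix a comparator $\Theta^*$ with blocks $(b_k^*,\theta_k^*)$. Projected gradient descent satisfies

$$\sum_{t\text{ learning}}\big\langle G_{t,k},(b_{t,k},\theta_{t,k})-(b_k^*,\theta_k^*)\big\rangle\le\frac1{2\eta}+\frac\eta2\sum_{t\text{ learning}}\|G_{t,k}\|^2.$$

Take $\eta=1/(H\sqrt T)$, sum over $k$, and use convexity. The expected regret in learning rounds is at most $KH\sqrt T+C$. Each audit round costs at most $2K$, and the expected number of audit rounds is at most $\ell pT$. Hence

$$\mathrm{Reg}_T\le C\big[(1+V)\sqrt T+\beta\sqrt{T/p}+\ell pT\big].$$

For $p=(\beta/(\ell\sqrt T))^{2/3}$, the last two terms both equal $\ell^{1/3}(\beta T)^{2/3}$.

Over the clean line, an audit takes $\ell'=O(\log T)$ bits and no rounds. The choice $p=\min\{1,M/(\ell'T)\}$ respects the budget and gives $\beta\sqrt{T/p}\le\sqrt T+\beta T\sqrt{\ell'/M}$. Use the better of the two options. If $\beta=0$, omit the audits. ∎

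### B. The Upper Bound in Theorem 2

For each $k$ and each $a\in T^{-1}\mathbb Z$, choose $\psi_{k,a}$ whose objective in (1) is at most $2\Psi_T$. We may assume that $\beta(\psi_{k,a})\le1$, since otherwise $\psi=0$ is no worse. Let $V$ and $\beta$ be the suprema of $V(\psi_{k,a})$ and $\beta(\psi_{k,a})$. Then $(1+V)\sqrt T\le2\Psi_T$ and $\mathcal P(\beta)\le2\Psi_T$.

In a learning round, sensor $k$ rounds $a_t+y_th_{t,k}$ to a nearest grid point $a$ and uses

$$\hat g_{t,k}=\psi_{k,a}(y_t\tilde h_{t,-k}),\qquad c_{t,k}(h)=\varphi'\Big(a+y_t\sum_{j\ne k}h_j\Big)-\mathbb E_\xi\,\psi_{k,a}(y_th_{-k}+\xi).$$

The noise is symmetric, so $\mathbb E\hat g_{t,k}^2\le V^2$. Also $|c_{t,k}|\le\beta$.

Let $q_1,q_2$ be the densities of $y_th_{t,-k}+\xi$ and $y_t\bar h_{t,-k}+\xi$. Cauchy–Schwarz gives

$$\Big|\int\psi_{k,a}(q_1-q_2)\Big|\le2V\|\sqrt{q_1}-\sqrt{q_2}\|_2\le2V\sqrt{\mathrm{KL}(q_1\|q_2)}\le2V\sqrt{\kappa K}\,T^{-2}.$$

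Since $V\le4\sqrt T$ and $\varphi'$ is $1$-Lipschitz, Assumption 3 holds. Theorem 1 gives the claim. ∎

### C. Two Lemmas

Fix $k$ and $a$, and write $f(u)=\varphi'(a+\sum_ju_j)$ for $u\in[-1,1]^{K-1}$. The first lemma says that if no good denoiser exists, then two distributions of embeddings have different mean gradients and look alike through the channel.

**Lemma 1.** *Let $s,\lambda>0$. Suppose that no $\psi$ has both $\beta(\psi)\le s$ and $V(\psi)\le1+2s/\lambda$. Then there are probability measures $\mu_+,\mu_-$ on $[-1,1]^{K-1}$ such that*

$$\Delta:=\tfrac12\int f\,d(\mu_+-\mu_-)\ge s/2,\qquad \chi^2(q_\pm\|\bar q)\le\lambda^2.$$

*Here $q_\pm$ is the density of $u+\xi$ for $u\sim\mu_\pm$, and $\bar q=(q_++q_-)/2$.*

*Proof.* Write $\mathcal T\psi(u)=\mathbb E\psi(u+\xi)$. For bounded measurable $\psi$ and a triple $\mu=(\mu_0,\mu_1,\mu_2)$ of probability measures on the cube, let

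$$\Phi(\psi,\mu)=\tfrac12\int(f-\mathcal T\psi)\,d(\mu_1-\mu_2)+\lambda\Big(\int\mathcal T(\psi^2)\,d\mu_0\Big)^{1/2}.$$

Then $\max_\mu\Phi=\frac12\operatorname{osc}(f-\mathcal T\psi)+\lambda V(\psi)$, where $\operatorname{osc}$ is the maximum minus the minimum.

Suppose that this quantity is less than $s$ for some $\psi$. Add to $\psi$ the midpoint of the range of $f-\mathcal T\psi$, which has modulus at most $1+V(\psi)$. The resulting function has $\beta\le s$ and $V\le1+2s/\lambda$, a contradiction. Hence $\inf_\psi\max_\mu\Phi\ge s$.

The function $\Phi$ is convex in $\psi$ and concave in $\mu$. It is weakly continuous in $\mu$, because the noise has a density and so $\mathcal T$ maps bounded functions to continuous ones. The set of triples is convex and weakly compact. Under these conditions, Fan's minimax theorem [19] gives $\max_\mu\inf_\psi\Phi=\inf_\psi\max_\mu\Phi$. So some $\mu$ satisfies $\Phi(\psi,\mu)\ge s$ for all bounded $\psi$.

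Let $q_i$ be the output density of $\mu_i$. Taking $\psi=0$ gives $\int f\,d(\mu_1-\mu_2)\ge2s$. Multiplying $\psi$ by a constant that tends to infinity gives

$$\tfrac12\int\psi\,(q_1-q_2)\le\lambda\Big(\int\psi^2q_0\Big)^{1/2}.\tag{3}$$

Put $\mu_+=(\mu_0+\mu_1)/2$ and $\mu_-=(\mu_0+\mu_2)/2$. Then $\Delta\ge s/2$ and $q_0\le2\bar q$. Applying (3) to the bounded function $(q_1-q_2)/\bar q$ gives $\int(q_1-q_2)^2/\bar q\le8\lambda^2$. Finally, $q_\pm-\bar q=\pm(q_1-q_2)/4$. ∎

The second lemma is a form of the inequality in [16], [17], with a weaker constant. We include a proof because our transcripts are real-valued.

**Lemma 2.** *Let $(v_t,\omega_t)$, $t\le T$, be independent pairs of uniform signs with $|\mathbb E\,v_t\omega_t|=\delta\le1/10$. Put $X=(v_t)$ and $Y=(\omega_t)$. Suppose that $\Pi$ has a conditional density of the form $F(X,\Pi)G(Y,\Pi)$. Let $P$ be the joint law, and let $P^0$ be the law with the same conditional density and $\delta=0$. Then*

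$$\mathrm{KL}(P_{X\Pi}\|P^0_{X\Pi})\le9\delta^2\big[I(X;\Pi\mid Y)+I(Y;\Pi\mid X)\big],$$

*where the informations are computed under $P$.*

*Proof.* After flipping signs, all correlations equal $\delta$.

*One pair.* Let $P_\delta(v,\omega)=(1+\delta v\omega)/4$. Its mutual information is $J_0=\int_0^\delta\operatorname{artanh}\tau\,d\tau\le\delta^2$. Let $Q$ be proportional to $P_\delta$ times a function of $v$ and a function of $\omega$. Denote its mean vector by $m\in\mathbb R^2$ and its mutual information by $J(Q)$. We claim that

$$J(Q)\ge J_0(1-2\|m\|^2).\tag{4}$$

This is trivial if a marginal of $Q$ is degenerate. Otherwise, move from the product of the marginals of $Q$ to $Q$ by adding $\zeta v\omega/4$, with $\zeta$ increasing from zero. The marginals stay fixed, and each law on the path can be written as

$$Q_\zeta(v,\omega)=\frac{(1+p_1v)(1+p_2\omega)(1+\tau v\omega)}{4(1+\tau p_1p_2)},\qquad |p_1|,|p_2|<1.$$

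Here $\operatorname{artanh}\tau=\frac14\sum_{v,\omega}v\omega\log Q_\zeta$, and $\tau$ increases from $0$ to $\delta$. Differentiation gives

$$\frac{dJ}{d\zeta}=\operatorname{artanh}\tau,\qquad \frac{d\operatorname{artanh}\tau}{d\zeta}=\frac1{16}\sum_{v,\omega}\frac1{Q_\zeta}=\frac{1-\tau^2p_1^2p_2^2}{(1-p_1^2)(1-p_2^2)(1-\tau^2)}.$$

Therefore $dJ/d\tau\ge(1-p_1^2-p_2^2)\operatorname{artanh}\tau$. Since $m=(p_1+\tau p_2,\ p_2+\tau p_1)/(1+\tau p_1p_2)$, we have $p_1^2+p_2^2\le(1.1/0.9)^2\|m\|^2\le2\|m\|^2$. Integrating in $\tau$ proves (4).

Pinsker's inequality gives $\|m\|^2\le4\,\mathrm{KL}(Q\|P_\delta)$. Hence

$$J_0-J(Q)\le8\delta^2\,\mathrm{KL}(Q\|P_\delta).\tag{5}$$

*Many pairs.* Put $W_t=(\Pi,v_{<t},\omega_{>t})$. The law of $(v_t,\omega_t)$ given $W_t$ has the form of $Q$ above, since the sums over $v_{>t}$ and over $\omega_{<t}$ factor. Let $\iota_t=I(v_t;\omega_t)-I(v_t;\omega_t\mid W_t)$. By the chain rule,

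$$I(v_t,\omega_t;W_t)=\iota_t+I(v_t;W_t\mid\omega_t)+I(\omega_t;W_t\mid v_t).$$

Averaging (5) gives $\iota_t\le8\delta^2I(v_t,\omega_t;W_t)$, and so

$$\iota_t\le9\delta^2\big[I(v_t;W_t\mid\omega_t)+I(\omega_t;W_t\mid v_t)\big].$$

By independence of the pairs, the two terms in brackets are at most $I(v_t;\Pi\mid v_{<t},Y)$ and $I(\omega_t;\Pi\mid\omega_{>t},X)$. These sum over $t$ to $I(X;\Pi\mid Y)$ and $I(Y;\Pi\mid X)$.

It remains to bound the divergence by $\sum_t\iota_t$. The chain rule gives $I(X;Y\mid\Pi)\ge\sum_tI(v_t;\omega_t\mid W_t)$. Under $P^0$, the vectors $X$ and $Y$ are independent given $\Pi$. Thus

$$\mathrm{KL}(P_{X\Pi}\|P^0_{X\Pi})=I(X;Y)-\mathbb E\,\mathrm{KL}(P_{Y|X\Pi}\|P^0_{Y|\Pi})\le I(X;Y)-I(X;Y\mid\Pi)\le\sum_t\iota_t.\qquad∎$$

### D. The Lower Bound in Theorem 2

Fix $k$ and $a$, and relabel the sensors so that $k=1$. Put $r=\Psi_T(1,a)/6\le T$. We construct a random stream on which every protocol has expected regret at least $cr$, with $c$ independent of $a$, $T$ and $M$. This implies the lower bound.

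Sensors $2,\dots,K$ will have scalar features. Denote their weights by $w_{t,k}$, and put

$$B_t=\sum_{k=1}^Kb_{t,k},\qquad D_t=\sum_{k\ge2}(1-w_{t,k})\in[0,2K].$$

The signs $y_t$ are independent and uniform.

**Step 1: Calibration rounds.** The function $\varphi'$ is Lipschitz, nondecreasing and nonconstant, so $\varphi''>0$ on a set of positive measure. At most one point of this set has $\varphi'=0$. Choose $z_0$ with $\varphi''(z_0)>0$ and $\gamma:=|\varphi'(z_0)|>0$. Let $u_0=-\operatorname{sign}\varphi'(z_0)$ and $a_0=z_0-(K-1)u_0$.

In a *calibration round*, $a_t=a_0$, $x_{t,1}=0$, and $x_{t,k}=y_tu_0$ for $k\ge2$. The loss is $\varphi(z_0+y_tB_t-u_0D_t)$. By convexity, its mean over $y_t$ is at least $\varphi(z_0)+\gamma D_t$.

Since $\varphi''(z_0)>0$ and $\varphi$ is convex, $\frac12[\varphi(z_0+B)+\varphi(z_0-B)]\ge\varphi(z_0)+cB^2$ for $|B|\le K$. So the mean is also at least $\varphi(z_0)+cB_t^2-D_t$. Combining the two bounds with weights $1-\gamma/4$ and $\gamma/4$ gives, for a constant $c_0\in(0,1]$,

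$$\mathbb E_{y_t}F_t(\Theta^t)\ge\varphi(z_0)+c_0(B_t^2+D_t).\tag{6}$$

Suppose first that $r\le\sqrt T$. Use only calibration rounds, but set $x_{t,1}=y_tv_te_t\in\mathbb R^T$ with independent uniform signs $v_t$. By Jensen's inequality and (6), the expected loss per round is at least $\varphi(z_0)$. The comparator with zero biases, $w_k=1$ and $\theta_1=-\varphi'(z_0)v/\sqrt T$ has loss at most $\varphi(z_0)-\gamma^2/(2\sqrt T)$. The regret is therefore at least $\gamma^2r/2$. From now on, assume that $r>\sqrt T$.

**Step 2: Test rounds.** Put

$$N=\max\{r,M\},\qquad\lambda=\sqrt{N/T},\qquad s=r\sqrt N/T.$$

A function with $\beta(\psi)\le s$ and $V(\psi)\le1+2s/\lambda$ would have objective at most $2\sqrt T+2r+r<6r$ in (1). No such function exists, so Lemma 1 provides $\mu_\pm$ with $\Delta\ge r\sqrt N/(2T)$.

Let $A\ge400$ be a constant to be chosen, and put

$$d=\lceil AT/r\rceil,\qquad\delta=\frac1{\Delta\sqrt d}.$$

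Since $rN\ge T$, we have

$$\delta\le2\sqrt{\frac T{ArN}}\le\frac1{10},\qquad d\Delta\ge\frac{A\sqrt N}2,\qquad\frac Td\le N.\tag{7}$$

Draw $S\in\{\pm1\}^d$ uniformly. Given $S$, draw the following independently for each round:

- a uniform index $i_t\in\{1,\dots,d\}$;
- a pair of uniform signs $(v_t,\omega_t)$ with correlation $\delta S_{i_t}$;
- a vector $u_t=(u_{t,2},\dots,u_{t,K})\sim\mu_{\omega_t}$.

Independently, with probability $\varepsilon=c_0/4$, round $t$ is a *test round*, in which

$$a_t=a,\qquad x_{t,1}=y_tv_te_{i_t},\qquad x_{t,k}=y_tu_{t,k}\quad(k\ge2).$$

Otherwise it is a calibration round. The comparator has zero biases, $w_k=1$ and $\theta_1=-S/\sqrt d$.

Let $\Gamma$ consist of all round types, indices $i_t$, signs $y_t$ and random seeds of the protocol. Let $\Pi$ consist of all noisy embeddings and clean bits. Write $X=(v_t)$, $Y=(\omega_t)$ and $U=(u_t)$, and define

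$$\mathcal I=I(S;X,\Pi\mid\Gamma),\qquad\mathcal E=\sum_t\mathbb E(B_t^2+D_t).$$

**Step 3: Small regret requires information about $S$.** Let $m_0=\mathbb E\varphi(a+\sum_ku_{t,k})$. The loss in a test round is

$$\varphi\Big(a+y_tB_t+v_t\langle\theta_{t,1},e_{i_t}\rangle+\sum_{k\ge2}w_{t,k}u_{t,k}\Big),$$

and $\mathbb E[v_tf(u_t)\mid S,i_t]=\delta\Delta S_{i_t}=S_{i_t}/\sqrt d$.

Apply Jensen's inequality in $y_t$, replace each $w_{t,k}$ by $1$ using $|\varphi'|\le1$, and then use convexity. Given $S$ and the past, the expected test loss is at least

$$m_0+d^{-3/2}\langle\theta_{t,1},S\rangle-D_t.$$

By smoothness, the expected test loss of the comparator is at most $m_0-1/d+1/(2d)$. Its calibration loss is $\varphi(z_0)$.

The vector $\theta_{t,1}$ has norm at most one and is a function of $(X,\Pi,\Gamma)$. By Pinsker's inequality and the independence of the coordinates of $S$,

$$|\mathbb E\langle\theta_{t,1},S\rangle|^2\le\sum_i\mathbb E\big(\mathbb E[S_i\mid X,\Pi,\Gamma]\big)^2\le2\sum_iI(S_i;X,\Pi\mid\Gamma)\le2\mathcal I.$$

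Combine these bounds with (6), and use $\sqrt z\le\frac14+z$ at $z=2\mathcal I/d$. The expected regret $\bar R$ satisfies

$$\bar R\ge\frac{c_0}2\,\mathcal E+\frac{\varepsilon T}d\Big(\frac14-\frac{2\mathcal I}d\Big).\tag{8}$$

**Step 4: Information about $S$ requires excess loss.** We show that

$$\mathcal I\le9\delta^2\big[C(\mathcal E+T/d)+\lambda^2T+M\big].\tag{9}$$

Condition on $(S,\Gamma)$. Every transmission is a function of its sender's features and the earlier transcript, with independent noise added on the uplink. The density of $\Pi$ given $(X,Y,U)$ is therefore a function of $(X,\Pi)$ times a function of $(U,\Pi)$. Integrating over $U$ given $Y$ gives the product form required by Lemma 2.

The reference law $P^0$ does not depend on $S$, so $\mathcal I\le\mathbb E\,\mathrm{KL}(P_{X\Pi}\|P^0_{X\Pi})$. It remains to bound the two informations in Lemma 2, averaged over $(S,\Gamma)$. We expand each by the chain rule over transmissions. Each resulting term is at most the expected divergence from any reference law that depends only on the conditioning variables.

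*Information sent by sensor 1.* The vector $U$ is independent of $X$ given $Y$, so $I(X;\Pi\mid Y)\le I(X;\Pi\mid Y,U)$. Only the transmissions of sensor 1 contribute to the right side.

For $\tilde h_{t,1}$, take as reference the law of $\xi_{t,1}-\sum_{k\ge2}b_{t,k}$. This law is determined by $U$ and the earlier transcript. By Assumption 2, the contribution is at most

$$\kappa\,\mathbb E\big(B_t+\langle\theta_{t,1},x_{t,1}\rangle\big)^2\le2\kappa\,(\mathbb EB_t^2+1/d).$$

The last step uses that $i_t$ is uniform and independent of $\theta_{t,1}$.

*Information sent by the other sensors.* Only sensors $2,\dots,K$ contribute to $I(Y;\Pi\mid X)$. The contribution of their embeddings in round $t$ can only increase if $Y$ is replaced by $(Y,u_{<t})$. Given $(X,Y,u_{<t})$ and the earlier transcript, $u_t$ has law $\mu_{\omega_t}$.

Put $o_2=-b_{t,1}$ and $o_k=0$ for $k\ge3$. In a test round, consider three laws on $\mathbb R^{K-1}$:

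- $P_t$, the actual conditional law of $(b_{t,k}+y_tw_{t,k}u_k+\xi_{t,k})_{k\ge2}$, with $u\sim\mu_{\omega_t}$;
- $P_t'$, the law of $(o_k+y_tu_k+\xi_{t,k})_{k\ge2}$, with $u\sim\mu_{\omega_t}$;
- $Q_t$, defined like $P'_t$, with $u\sim(\mu_++\mu_-)/2$.

The law $Q_t$ depends only on $X$ and the earlier transcript, so it is a valid reference. The Donsker–Varadhan inequality, applied to $\log(dP_t'/dQ_t)$, gives

$$\mathrm{KL}(P_t\|Q_t)\le2\,\mathrm{KL}(P_t\|P_t')+\log\big(1+\chi^2(P_t'\|Q_t)\big).$$

The last term is at most $\lambda^2$, by Lemma 1 and the symmetry of the noise.

For the first term, use the same $u$ in $P_t$ and $P'_t$. For $k\ge3$, the constraint $\mathcal W_k$ gives $|b_{t,k}|\le1-w_{t,k}$. The two shifts therefore differ by at most $|B_t|+D_t$ in coordinate $2$, and by at most $2(1-w_{t,k})$ in coordinate $k\ge3$. Convexity of the divergence, Assumption 2 and $D_t\le2K$ give

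$$\mathrm{KL}(P_t\|P_t')\le C(B_t^2+D_t).$$

In a calibration round, the same argument applies with every $u_k=u_0$ and $Q_t=P_t'$.

*Clean bits.* The request for a bit is determined by the earlier transcript. The answer contributes at most $\log2$ to one of the two informations. The total contribution is at most $M$.

Summing over rounds proves (9).

**Step 5: Conclusion.** We have $\lambda^2T=N$ and $M\le N$. By (7) and (9),

$$\frac{2\mathcal I}d\le\frac{C(\mathcal E+N)}{d^2\Delta^2}\le\frac{C_1}{A^2}\Big(1+\frac{\mathcal E}N\Big),$$

where $C_1$ does not depend on $A$. Choose $A$ so that $C_1/A^2\le\min\{1/8,c_0/2\}$. Substituting in (8) and using $\varepsilon T/d\le N$ gives

$$\bar R\ge\frac{\varepsilon T}{8d}\ge\frac{\varepsilon r}{16A}.\qquad∎$$

### E. Proof of Theorem 3

By Theorem 2, it suffices to find the exponent of $\Psi_T$. For $q\ge2$, write $\alpha=\alpha(q)=(2q-2)/(3q-2)$. This function is increasing, and

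$$\tfrac12+(1-\alpha)\Big(\tfrac12-\tfrac1q\Big)=\alpha,\qquad\tfrac32\alpha-1=-\frac{1-\alpha}q.\tag{10}$$

Constants in this proof may also depend on $q$. Let $\mathrm{He}_m$ denote the probabilists' Hermite polynomials.

*Upper bound.* Suppose that (2) holds. Let $z$ be the sum of the $K-1$ clean embeddings and $\tilde z\sim\mathcal N(z,\sigma^2)$ the sum of the noisy ones. The variable $\sigma^m\mathrm{He}_m(\tilde z/\sigma)$ has mean $z^m$ and second moment

$$\sum_{l=0}^m\binom ml^2z^{2(m-l)}\sigma^{2l}\,l!\le m!\,(K+\sigma)^{2m}.$$

Take

$$\psi=\sum_{m<n}\frac{\varphi^{(m+1)}(a)}{m!}\,\sigma^m\mathrm{He}_m(\tilde z/\sigma).$$

Taylor's theorem and (2) give, uniformly in $a$,

$$\beta(\psi)\le C^n(n!)^{-1/q},\qquad V(\psi)\le C^n(n!)^{1/2-1/q}.$$

Choose the least $n$ with $n!\ge T^{1-\alpha}$. Then $n=O(\log T/\log\log T)$, so $C^n=T^{o(1)}$ and $n!=T^{1-\alpha+o(1)}$. By (10), $\Psi_T\le T^{\alpha(q)+o(1)}$. Now let $q\downarrow\rho$. If $\rho=\infty$, use $\Psi_T\le2T^{2/3}$.

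*Lower bound.* Let $E_n(a)$ be the least uniform error in approximating $\varphi'(a+\cdot)$ on $[-1,1]$ by polynomials of degree less than $n$. Given $\psi$, vary one embedding and set the others to zero. If that coordinate has noise $\xi_1\sim\mathcal N(0,\sigma^2)$, then

$$\mathbb E\,\psi(ze_1+\xi)=\sum_{m\ge0}\frac{(z/\sigma)^m}{m!}\,\mathbb E\big[\psi(\xi)\mathrm{He}_m(\xi_1/\sigma)\big].$$

By Cauchy–Schwarz, the coefficient of $z^m$ has modulus at most $V(\psi)\sigma^{-m}/\sqrt{m!}$. Truncating the series gives, for $n\ge1$,

$$E_n(a)\le\beta(\psi)+V(\psi)\,C^n/\sqrt{n!}.\tag{11}$$

Suppose that $\Psi_T<T^{\alpha(q)}$ for all large $T$. For every $a$, some $\psi$ then has $V(\psi)\le T^{\alpha-1/2}$ and $\beta(\psi)\le T^{3\alpha/2-1}$. Take $T=\lceil(n!)^{1/(1-\alpha)}\rceil$. By (10) and (11),

$$\sup_aE_n(a)\le C^{n+1}(n!)^{-1/q}.$$

This holds for all large $n$, and hence for all $n\ge0$ after enlarging $C$.

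Let $p_n$ be the best approximating polynomials, with $p_0=0$. By Bernstein's lemma [20], a polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^n$ on the complex unit disc. The series $\sum_n(p_{n+1}-p_n)$ therefore converges uniformly on the disc to an extension of $\varphi'(a+\cdot)$. Only the terms with $n\ge m$ contribute to its $m$-th Taylor coefficient. Cauchy's estimate and $n!\ge m!\,(n-m)!$ give

$$\frac{|\varphi^{(m+1)}(a)|}{m!}\le\sum_{n\ge m}C^{n+1}(n!)^{-1/q}\le L^{m+1}(m!)^{-1/q}$$

for some $L$ independent of $a$. Thus (2) holds and $\rho\le q$.

It follows that the exponent is at least $\alpha(q)$ whenever $2\le q<\rho$. Together with $\Psi_T\ge\sqrt T$, this proves the formula.

*All exponents occur.* For $2\le q<\infty$, put $q'=q/(q-1)$. Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and

$$\varphi''(z)=\tfrac12e^{-z^2}\Big(1+\sum_{j\ge1}e^{-j^{q'}}\cos jz\Big).$$

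Assumption 1 holds, since $0<\varphi''(z)\le e^{-z^2}$. On the real line, the $n$-th derivative of the series is bounded by $\sum_jj^ne^{-j^{q'}}\le C^{n+1}(n!)^{1-1/q}$, and that of $e^{-z^2}$ by $C^{n+1}\sqrt{n!}$. Leibniz's rule gives (2).

For large real $y$, the term with $j$ nearest to $(y/2)^{q-1}$ shows that $\varphi''(iy)\ge\exp(cy^q)$. So the order of $\varphi$ is at least $q$, and $\rho=q$. The Huber loss has $\rho=\infty$. ∎

### F. Proofs of the Corollaries

*Corollary 1.* The upper bound follows by taking $\psi=0$. For the lower bound, we first estimate $E_n$.

For the Huber loss, $\varphi'(1+z)=1+(z-|z|)/2$ on $[-1,1]$. Bernstein's theorem states that the best degree-$n$ approximation of $|z|$ on $[-1,1]$ has error of order $1/n$ [20]. Hence $E_n(1)\ge c/n$.

For the logistic loss,

$$\varphi'(z)=-\tfrac12+\sum_{j\ge0}\frac{2z}{z^2+s_j^2},\qquad s_j=(2j+1)\pi.$$

The Chebyshev coefficient of order $2m+1$ of $z/(z^2+s^2)$ is

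$$\frac{2(-1)^m(\sqrt{s^2+1}-s)^{2m+1}}{\sqrt{s^2+1}}.$$

For fixed $m$, these coefficients have the same sign for all $s>0$, so the term $s_0=\pi$ bounds the modulus of their sum from below. Every Chebyshev coefficient of $\varphi'$ of order at least $n$ has modulus at most $2E_n(0)$. Since $\sqrt{\pi^2+1}-\pi>1/7$, we get $E_n(0)\ge c\,7^{-n}$.

Take the least $n$ with $n!\ge T$, so that $n=O(\log T/\log\log T)$. Let $a=1$ for the Huber loss and $a=0$ for the logistic loss. By (11), for large $T$ every $\psi$ has either $V(\psi)\ge T^{1/6}$ or

$$\beta(\psi)\ge E_n(a)-T^{-1/3+o(1)}\ge E_n(a)/2.$$

In both cases,

$$\Psi_T(1,a)\ge\sqrt T+c\,E_n(a)\min\{T^{2/3},T/\sqrt M\}.$$

Here $E_n(a)\ge c/\log T$ for the Huber loss and $E_n(a)\ge T^{-o(1)}$ for the logistic loss. Appendix D turns this into the regret bound.

The streams in Appendix D use only the offsets $a$ and $a_0$. For the logistic loss, $a=0$, and the choice $z_0=K-1$ gives $a_0=0$. ∎

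*Corollary 2.* For Laplace noise, $g=\mathcal T\psi$ satisfies $g-g''=\psi$ in the weak sense. Conversely, $\mathcal T(g-g'')=g$ whenever $g$ and its first two weak derivatives are bounded.

For the logistic loss, take $g=\varphi'(a+\cdot)$ and $\psi=g-g''$. Then $\beta=0$ and $V\le C$. Theorem 1, with the construction of Appendix B, gives regret $O(\sqrt T)$. Theorem 2 gives the matching lower bound.

For the Huber loss, put $\tau=T^{-1/7}$, and let $g$ be the average of $\varphi'(a+\cdot)$ over a window of radius $\tau$. Then $|g''|\le1/(2\tau)$, and $g''$ vanishes outside a set of measure $4\tau$. Thus $\psi=g-g''$ has $\beta\le\tau$ and $V\le C\tau^{-1/2}$, which gives $\Psi_T\le CT^{4/7}$.

Conversely, let $a=1$, let $\psi$ be arbitrary, and put $g=\mathcal T\psi$. Then $\|g''\|_{L^2[-1,1]}=\|g-\psi\|_{L^2[-1,1]}\le CV(\psi)$, so

$$|g(\tau)-2g(0)+g(-\tau)|\le CV(\psi)\,\tau^{3/2}.$$

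The same second difference of $\varphi'(1+\cdot)$ has modulus $\tau$. Hence $\tau\le4\beta(\psi)+CV(\psi)\tau^{3/2}$, so either $\beta(\psi)\ge\tau/8$ or $V(\psi)\ge c\tau^{-1/2}$. In both cases the objective in (1) is at least $cT^{4/7}$. Theorem 2 completes the proof. ∎

## References

[1] H. Wang, X. Zhong, K. Liu, F. Liu and W. Zhang, "Denoising and adaptive online vertical federated learning for sequential multi-sensor data in Industrial Internet of Things," arXiv:2501.01693, 2025.

[2] H. Wang and J. Xu, "Online vertical federated learning for cooperative spectrum sensing," arXiv:2312.11363, 2023.

[3] P. Valdeira, J. Xavier, C. Soares and Y. Chi, "Communication-efficient vertical federated learning via compressed error feedback," arXiv:2406.14420, 2024.

[4] Z. Chen and W. Zhang, "Scalable estimation and inference for feature-distributed high-dimensional data," arXiv:2612.12417, 2026.

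[5] A. Auddy, T. T. Cai and A. Chakraborty, "Interaction and minimax rates in differentially private vertical federated linear regression," arXiv:2612.06230, 2026.

[6] N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir, "Online learning of noisy data with kernels," *COLT*, 2010.

[7] L. A. Stefanski, "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models," *Commun. Statist. Theory Methods*, 1989.

[8] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, 2011.

[9] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, 1991.

[10] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616, 2019.

[11] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, 1968.

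[12] P. Alatur, K. Y. Levy and A. Krause, "Multi-player bandits: The adversarial case," arXiv:1902.08036, 2019.

[13] N. Cesa-Bianchi, G. Lugosi and G. Stoltz, "Minimizing regret with label efficient prediction," *IEEE Trans. Inf. Theory*, 2005.

[14] J. M. Robins, A. Rotnitzky and L. P. Zhao, "Estimation of regression coefficients when some regressors are not always observed," *J. Amer. Statist. Assoc.*, 1994.

[15] T. Lattimore, "Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret," *COLT*, 2022.

[16] J. Liu, P. Cuff and S. Verdú, "Secret key generation with limited interaction," *IEEE Trans. Inf. Theory*, 2017.

[17] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz, "Communication complexity of estimating correlations," *STOC*, 2019.

[18] B. Barak, M. Braverman, X. Chen and A. Rao, "How to compress interactive communication," *STOC*, 2010.

[19] K. Fan, "Minimax theorems," *Proc. Nat. Acad. Sci. USA*, 1953.

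[20] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.
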